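# Multi-source domain adaptation with optimal guarantees from one label per source

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for unsupervised multi-source domain adaptation usually analyse one method, training on a weighted mixture of the sources. We determine what the best method can guarantee in terms of the joint errors $\lambda_{Ti}$ of the target with each source. For every hypothesis class and every tuple of marginals the answer is an explicit quantity $\Gamma$, which cannot be assembled from pairwise divergences. A learner that knows all sources exactly cannot improve on it. Our main result is that it is attained, with leading constant one, with a remainder governed by the *total* number of labels. This holds even when each source has its own labeling function and reveals a single label. When the sources jointly cover the target, we also give an oracle-efficient algorithm and determine the minimax rate up to a logarithmic factor. In that setting the error can tend to zero although every weighted mixture of the sources has a risk minimiser with target error close to one.

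## 1 Introduction

A learner that has to serve a new user without any labels can often draw on many earlier users, each of whom has annotated very little. These users need not resemble the new one, and they need not agree with each other. The standard theory [3] asks only that for each source task $i$ some hypothesis does well on both that source and the target. The smallest combined error is denoted by $\lambda_{Ti}$.

The bounds of [3, 17, 19] concern hypotheses trained on a convex combination of the sources. Pentina and Lampert [16] proved one that is uniform in the weights $\alpha$. Up to logarithms it reads

$$\mathrm{er}_T(h)\le \sum_i\alpha_i\big(\widehat{\mathrm{er}}_i(h)+d_{h,\mathcal H}(S_T^u,S_i^u)+\lambda_{Ti}\big)+\tilde O\Big(\sqrt{\tfrac dn}+\sqrt{d\textstyle\sum_i\frac{\alpha_i^2}{m_i}}+\tfrac1{\sqrt{\min_i m_i}}\Big).\tag{1}$$

Here $d_{h,\mathcal H}$ is the disparity discrepancy [18], $d$ is the VC-dimension, and source $i$ has $n$ points of which $m_i$ are labeled. The middle remainder term is *pooled*: all sources together pay once for the dimension. However, (1) does not tell us whether weighting is the right way to combine sources, or whether similar marginals are needed at all.

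Other approaches use more information, such as source densities and a shared labeling function [14], target labels [5, 13], or a known prior over single-source problems [6].

In this work we optimise over all learners. The main difficulty is to keep the pooled rate. The hypotheses that witness $\lambda_{T1},\dots,\lambda_{Tk}$ may all differ, so the problem has about $kd$ unknown parameters, while we may see only $k$ labels. A single-source method applied to each source costs $\sqrt{d/m_i}$, however many sources there are. We show that the sources never have to be learned individually: one label from each of many sources yields the same worst-case guarantee as complete knowledge of all of them.

## 2 Main result

Let $\mathcal H\subset\{-1,1\}^{\mathcal X}$ have VC-dimension $d\ge1$. To avoid questions of measurability we take it to be countable. We call the elements of its convex hull $\bar{\mathcal H}$ *ensembles*.

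There are source tasks $\langle D_i,f_i\rangle$, $i=1,\dots,k$, and a target task $\langle D_T,f_T\rangle$ with $f_T:\mathcal X\to\{-1,1\}$. Source labels may be noisy: $f_i(x)\in[-1,1]$ is the conditional mean of the label $y\in\{-1,1\}$. Each task provides an independent i.i.d. sample, $S_i^u$ or $S_T^u$, of size $n$. A uniformly random subset $S_i\subset S_i^u$ of size $m_i\ge1$ is labeled, and $M=\sum_im_i$.

Write $\rho_i(a,b)=\frac12\mathbf E_{x\sim D_i}|a(x)-b(x)|$, and likewise $\rho_T$. A predictor $g:\mathcal X\to[-1,1]$ outputs a random label with mean $g(x)$, so $\mathrm{er}_T(g)=\rho_T(g,f_T)$. For $h\in\mathcal H$ we have $\mathrm{er}_i(h)=\rho_i(h,f_i)$, and $d_{h,\mathcal H}(D_T,D_i)=\sup_{h'\in\mathcal H}|\rho_T(h,h')-\rho_i(h,h')|$. Define

$$\lambda_{Ti}=\inf_{a\in\bar{\mathcal H}}\big(\rho_T(a,f_T)+\rho_i(a,f_i)\big).\tag{2}$$

For deterministic labels the objective is affine in $a$, so (2) is exactly the quantity in (1). For noisy labels it is at most $\inf_h(\mathrm{er}_T(h)+\mathrm{er}_i(h))$.

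The *spread* of a random function $\mathbf a$ on task $i$ is its mean distance from the best fixed predictor:

$$s_i(\mathbf a)=\min_{g:\mathcal X\to[-1,1]}\mathbf E\,\rho_i(\mathbf a,g).$$

The minimum is attained by the pointwise median, clipped to $[-1,1]$. Spread is convex in $\mathbf a$.

We allow arbitrary weights $\beta\in[0,\infty)^k$ and write $\kappa=\sum_i\beta_i$. The *joint discrepancy* is

$$\Gamma(\beta)=\sup_{\mathbf a_1,\dots,\mathbf a_k}\Big\{s_T\Big(\sum_i\beta_i\mathbf a_i\Big)-\sum_i\beta_i\,s_i(\mathbf a_i)\Big\}-\frac{\kappa-1}2,\tag{3}$$

where the supremum is over jointly distributed random ensembles with finitely many values. It lies in $[0,\frac12]$ and depends only on $\mathcal H$, $\beta$ and the marginals. Replacing the marginals by the unlabeled samples gives $\widehat\Gamma(\beta)$. Throughout, $C$ and $c$ denote positive universal constants.

**Theorem 1.** *Let $\delta\in(0,1)$ and let $\beta$ be any function of the unlabeled samples. There is a learner whose output $g$ has, with probability at least $1-\delta$, an error on the points of $S_T^u$ of at most*

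$$\Gamma(\beta)+\sum_{i=1}^k\beta_i\lambda_{Ti}+A+B+\sqrt{\kappa\nu B},\tag{4}$$

*where $\nu=\inf_{h\in\mathcal H}\mathrm{er}_T(h)$, $L=d\ln(ekn)+\ln(1/\delta)$ and*

$$A=C\kappa\ln^2(en)\sqrt{\frac Ln},\qquad B=C\|\beta\|_*\sqrt L,\qquad \|\beta\|_*=\sqrt{\sum_i\frac{\beta_i^2}{m_i}}.$$

*On the same event, $|\widehat\Gamma-\Gamma|\le A$ for all weight vectors simultaneously. If $\kappa=1$, then (4) also holds with $\Gamma(\beta)$ replaced by $\inf_{h}\sum_i\beta_i(\mathrm{er}_i(h)+d_{h,\mathcal H}(D_T,D_i))$.*

To label a new point, substitute it for a random element of $S_T^u$ and run the learner. By exchangeability, $\mathbf E\,\mathrm{er}_T(g)$ is then at most the expectation of (4) plus $\delta$.

For fixed marginals and weights, define the *overhead* of a learner as the supremum, over all labeling functions, of $\mathbf E\,\mathrm{er}_T(g)-\sum_i\beta_i\lambda_{Ti}$.

**Theorem 2.** *Consider learners that know the marginals.*

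*(a) For every $\mathcal H$, all marginals and every $\beta$, the overhead is at least $\Gamma(\beta)$, even if the learner is given $f_1,\dots,f_k$.*

*(b) If the learner sees one label per source, the same bound holds with the supremum restricted to deterministic labeling functions.*

*(c) For every $d\le M$ there are a class of VC-dimension $d$ and marginals such that, for $\beta_i=m_i/M$, we have $\Gamma(\beta)=0$ and the overhead from $M$ labels is at least $\frac12\big(\sqrt{d/(3M)}-e^{-d/6}\big)$, even if $\nu=0$.*

**Discussion.** Letting the sample sizes grow in Theorem 1 and applying Theorem 2(a) shows that $\Gamma(\beta)$ is exactly the optimal overhead of a learner with complete knowledge of the sources. Formula (3) measures how undetermined the weighted vote of $k$ ensembles can be on the target when each ensemble is nearly determined on its own source.

The term $A$ involves only the unlabeled sample size and is logarithmic in $k$. The term $B$ is pooled. For $\beta_i=\kappa m_i/M$ it is $\tilde O(\kappa\sqrt{d/M})$, also when every $m_i=1$. The last term of (4) vanishes for a realisable target. In general $\kappa\nu\le\sum_i\beta_i\lambda_{Ti}$, so it is at most $\epsilon\sum_i\beta_i\lambda_{Ti}+B/\epsilon$ for every $\epsilon>0$.

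Given assumed bounds $\ell_i\ge\lambda_{Ti}$, the weights can be selected by minimising (4) with $\widehat\Gamma$, $\ell_i$ and $\min_i\ell_i$ in place of $\Gamma$, $\lambda_{Ti}$ and $\nu$. This competes with all weight vectors at an extra cost of $2A$. Since $\widehat\Gamma$ involves no labels, the term $1/\sqrt{\min_im_i}$ of (1) does not arise.

The learner works in two steps. It first imputes soft labels for all source points. These may be far from the truth, but on weighted average they make each plausible target labeling look almost as compatible with the sources as it really is. It then plays the minimax strategy for the imputed labels. The imputation adapts a multiplicative-weights argument of Kale, Shaeiri and Talwar [11] for hypothesis selection from i.i.d. data; the robust online estimator of Appel and Kosoy [2] is closely related. Matching upper and lower bounds through convexity goes back at least to Donoho and Liu [7].

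The result has two limits. The learner is not computationally efficient. Also, Theorem 2 does not exclude a smaller overhead for a learner that is promised deterministic labels and sees several per source. Such a gain cannot take the usual pooled form, with a divergence term that is unchanged when a source is split into copies sharing its weight and a remainder that vanishes as $\|\beta\|_*\to0$ and $n\to\infty$. To see this, apply Theorem 2(b) to many copies with one label each.

## 3 Sources that cover the target

Let $o_i=\min\{1,dD_i/dD_T\}$, where the density is that of the absolutely continuous part of $D_i$. We say that $\beta$ *covers* the target if $\sum_i\beta_io_i\ge1$ holds $D_T$-almost surely. For instance, each source may share only a $1/\kappa$ fraction of its mass with the target and be arbitrary elsewhere.

**Proposition 1.** *For every $\mathcal H$ we have $\Gamma(\beta)\le\frac12\mathbf E_{D_T}\big(1-\sum_i\beta_io_i\big)_+$. In particular, $\Gamma(\beta)=0$ if $\beta$ covers the target.*

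**Method.** In this case a simpler algorithm gives faster rates, at the price of a constant factor. Assume deterministic labels and let $\varepsilon=C_0L/n$ for a large universal $C_0$. For $u_i:S_i^u\to[0,1]$ put $Q_i(E)=\frac1n\sum_{x\in S_i^u}u_i(x)[\![x\in E]\!]$. Let $\widehat D_T$ be the empirical target marginal. Call $(\beta,u)$ *admissible* if $\kappa\ge1$ and every set $E=\{h\ne h'\}$ with $h,h'\in\mathcal H$ satisfies

$$Q_i(E)\le4\widehat D_T(E)+3\varepsilon\ \ \text{for all }i,\qquad \widehat D_T(E)\le4\sum_i\beta_iQ_i(E)+3\kappa\varepsilon.\tag{5}$$

The learner chooses an admissible pair from the unlabeled data and returns

$$\hat h\in\arg\min_{h\in\mathcal H}\sum_i\frac{\beta_i}{m_i}\sum_{(x,y)\in S_i}u_i(x)[\![h(x)\ne y]\!].\tag{6}$$

In the variables $\beta_i$ and $\beta_iu_i(x)$, finding such a pair is a linear program. Its separation problem is a weighted maximisation over pairs of hypotheses, as in computing a discrepancy. No density is estimated.

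Reweighting examples to match the target is a known idea [15, 8]. The additional ingredient here is the first constraint of (5). It is imposed on each source separately, and it is what makes pairwise compatibility sufficient.

**Results.**

**Theorem 3.** *With probability at least $1-\delta$, every covering $\beta$ belongs to an admissible pair, and the chosen pair satisfies*

$$\mathrm{er}_T(\hat h)\le C\Big(\sum_i\beta_i\lambda_{Ti}+L\max_i\frac{\beta_i}{m_i}+\frac{\kappa L}n\Big).$$

**Theorem 4.** *Let $d\ge3$, $\kappa\ge2$, $\lambda>0$, $m_i=m\le n$ and $k\le e^{d/2}/8$. There is a class of VC-dimension at most $d$ with the following property. For every learner there are tasks with deterministic labels, such that $\beta_i=\kappa/k$ covers the target, all $\lambda_{Ti}\le\lambda$, and*

$$\mathbf E\,\mathrm{er}_T\ge c\min\Big\{1,\ \kappa\Big(\lambda+\frac d{km}+\frac dn\Big)\Big\}.\tag{7}$$

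Thus (7) is the minimax rate up to a factor $O(\ln(ekn))$. Labels pool across sources, but unlabeled data do not. In particular, without additional unlabeled points ($n=m$) the rate remains $\kappa d/m$ even with exponentially many sources.

**Weighting sources can fail.** Let $q\ge3$ divide $k$ and let $\mathcal X=\{1,\dots,q\}\cup\{z_1,\dots,z_q\}$. The target is uniform on $\{1,\dots,q\}$. There are $k/q$ sources of each type $j$, with mass $1/q$ on $j$ and the rest on $z_j$. All labels are $+1$. The class consists of the functions that are positive on at most one $z_j$, together with those that are positive on at most one target point.

Then all $\lambda_{Ti}=0$ and $\beta_i=q/k$ covers the target, so both of our learners have vanishing error. On the other hand, $d_{h,\mathcal H}(D_T,D_i)=1-1/q$ for all $h$ and $i$.

Suppose a mixture gives total weight $w$ to its heaviest type. The best hypotheses of the two kinds have mixture errors $(1-w)(1-1/q)$ and $(1-w)/q$. So every mixture has a minimiser with target error at least $1-1/q$, and for $w<1$ all minimisers are this bad. The discrepancy term in (1) is constant and does not change the minimisers.

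Now replace all sources by sources of type 1. Each source–target pair is unchanged up to a symmetry of $\mathcal H$. Yet $\Gamma(\beta)\ge\frac12(1-1/q)$ for every $\beta$: in (3), take all $\mathbf a_i$ equal to one hypothesis that is uniformly random on $2,\dots,q$ and fixed elsewhere. Hence $\Gamma$ is not a function of pairwise divergences that respect the symmetries of $\mathcal H$.

**Weighting examples can fail too.** Let the target be the point $0$ and let all sources be uniform on $\{1,2,3\}$. The class contains $h_0\equiv-1$ and, for $j=1,2,3$, the function $h_j$ that is positive exactly on $\{0,j\}$.

Every ensemble satisfies $a(0)=2+a(1)+a(2)+a(3)$, so $s_T\le3s_i$. Also $s_T(3\mathbf b)\le s_T(\mathbf b)+1$ for every random ensemble $\mathbf b$. By convexity, $\Gamma(\beta)=0$ whenever $\kappa=3$, although the supports are disjoint.

Let $f_T=+1$, label each source by an independent uniform choice among $h_1,h_2,h_3$, and reveal one label per source. Then all $\lambda_{Ti}=0$, and Theorem 1 gives error $\tilde O(k^{-1/2}+n^{-1/2})$. Given the points, the labels are independent and positive with probability $1/3$. So for any nonnegative example weights chosen without the labels, the weighted label sums at the three points are all nonpositive with probability at least $1/8$. In that case $h_0$, whose target error is 1, minimises the weighted error.

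## A Proofs

Besides standard tools (Sauer's lemma, symmetrisation, contraction, chaining and concentration inequalities, see [4]), we need two known results.

**Lemma 1** ([4, 9]). *Let $\mathcal G$ be a class of $\{0,1\}$-valued or $\{-1,1\}$-valued functions of VC-dimension $O(d)$, and let $\phi:\mathcal X\to[-1,1]$ be fixed.*

*(a) The Rademacher average of $\{\phi g:g\in\mathcal G\}$ on any $q$ points is at most $C\sqrt{d/q}$. On $q$ i.i.d. points, with probability at least $1-\delta$, all empirical means of this class are within $C\sqrt{(d+\ln(1/\delta))/q}$ of their expectations.*

*(b) If the functions $\phi g$ are nonnegative, then with probability at least $1-\delta$ each empirical mean is at most twice its expectation plus $C(d\ln(eq)+\ln(1/\delta))/q$, and the same holds with the two exchanged.*

This applies to $\mathcal H$ and to the sets $\{h\ne h'\}$.

**Lemma 2** ([1]). *Let $\gamma\in(0,1]$. If a $[0,2]$-valued class has fat-shattering dimension at most $v\ge1$ at scale $\gamma/4$, then on any $q$ points it has a $\gamma$-cover in the maximum norm whose log-size is at most $Cv\ln^2(eq/\gamma)$.*

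We will repeatedly use the following identity. If $f$ is $\{-1,1\}$-valued, $g$ and the $a_t$ are $[-1,1]$-valued, and $\sum_tw_t=\kappa$, then under any marginal

$$\rho(g,f)-\sum_tw_t\rho(a_t,f)=\frac12\mathbf E\Big[f\cdot\Big(\sum_tw_ta_t-g\Big)\Big]-\frac{\kappa-1}2\le\rho\Big(g,\sum_tw_ta_t\Big)-\frac{\kappa-1}2.\tag{8}$$

Equality holds for $f=\mathrm{sign}(\sum_tw_ta_t-g)$, with $\mathrm{sign}(0)=1$.

### A.1 Spreads can be estimated

For a random ensemble $\mathbf a$ and $r\in[0,1]$, let $\Psi_{\mathbf a,r}(x)=\min_{|z|\le r}\mathbf E|\mathbf a(x)-z|$. Under any marginal, $s(\kappa\mathbf a)=\frac\kappa2\mathbf E_x\Psi_{\mathbf a,r}(x)$ with $r=\min\{1,1/\kappa\}$.

**Lemma 3.** *On $N$ i.i.d. points, with probability at least $1-\delta$, the empirical means of all $\Psi_{\mathbf a,r}$ are within $C\big(\sqrt d\ln^2(eN)+\sqrt{\ln(1/\delta)}\big)/\sqrt N$ of their expectations.*

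*Proof.* We treat $z$ as part of the input, as is done with class labels in [12]. Let $\Phi$ be the class of functions $(x,z)\mapsto\mathbf E|\mathbf a(x)-z|$.

In the Rademacher average of $\Phi$ on any $q$ points it suffices to consider non-random ensembles. By contraction this average is at most that of $\bar{\mathcal H}$, which equals that of $\mathcal H$ and is at most $C\sqrt{d/q}$. On a set shattered at scale $\gamma$ the average is at least $c\gamma$. Hence the fat-shattering dimension of $\Phi$ at scale $\gamma$ is at most $Cd/\gamma^2$.

Let $Z=\gamma\mathbb Z\cap[-1,1]$ and apply Lemma 2 to the at most $3N/\gamma$ points $(x_j,z)$ with $z\in Z$. Restricting the minimum in $\Psi_{\mathbf a,r}$ to $Z\cap[-r,r]$ changes it by at most $\gamma$, and there are at most $3/\gamma$ such subsets of $Z$. Taking a minimum is 1-Lipschitz in the maximum norm. So on the sample the functions $\Psi_{\mathbf a,r}$ have a $2\gamma$-cover of log-size at most $Cd\gamma^{-2}\ln^2(eN/\gamma)$.

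Dudley's integral, truncated at $N^{-1/2}$, bounds their Rademacher average by $C\sqrt{d/N}\ln^2(eN)$. Symmetrisation and McDiarmid's inequality finish the proof. □

### A.2 Labels can be imputed

Consider rounds $t=1,\dots,M$ and a finite set $\Theta$. At round $t$ the past determines:

- a finite set $R_t$, with the distance $\rho_t(\eta,\eta')=\frac1{2|R_t|}\sum_{j\in R_t}|\eta(j)-\eta'(j)|$;
- convex functions $c_{t,\theta}:\mathbb R^{R_t}\to\mathbb R$, $\theta\in\Theta$, that are 1-Lipschitz with respect to $\rho_t$;
- a vector $\eta_t\in[-1,1]^{R_t}$, which is the only item hidden from the learner.

The learner then observes a uniform index $J_t\in R_t$ and a label $y_t\in\{-1,1\}$ with conditional mean $\eta_t(J_t)$. The next lemma is a weighted version of the argument in [11], in which the distribution changes in every round.

**Lemma 4.** *Fix $w_t\ge0$ and numbers $L_\theta$ with $\sum_\theta e^{-L_\theta}\le\delta$. The learner can compute $\hat\eta_t\in[-1,1]^{R_t}$ such that, with probability at least $1-\delta$, for all $\theta$,*

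$$\sum_tw_t\big(c_{t,\theta}(\hat\eta_t)-c_{t,\theta}(\eta_t)\big)\le4\|w\|_2\sqrt{L_\theta}.$$

*Proof.* Assume $w\neq0$. Put $\tau_\theta=\sqrt{L_\theta}/\|w\|_2$ and $r_{t,\theta}=\min\{\tau_\theta w_t,\frac12\}$, so that $\sum_tr_{t,\theta}^2\le L_\theta$. Start from $W_{1,\theta}=e^{-L_\theta}$ and let

$$\hat\eta_t\in\arg\min_{\eta\in[-1,1]^{R_t}}\sum_\theta W_{t,\theta}\,r_{t,\theta}\,c_{t,\theta}(\eta).$$

With respect to $\langle v,\eta\rangle=\frac1{2|R_t|}\sum_jv(j)\eta(j)$, all subgradients of $c_{t,\theta}$ lie in $[-1,1]^{R_t}$. By first-order optimality and the sum rule, there are subgradients $v_{t,\theta}$ at $\hat\eta_t$ such that $v=\sum_\theta W_{t,\theta}r_{t,\theta}v_{t,\theta}$ satisfies $\langle v,\eta-\hat\eta_t\rangle\ge0$ for all $\eta$ in the cube. Varying one coordinate gives $v(j)(\hat\eta_t(j)-y)\le0$ for every $j$ and $y=\pm1$. Set

$$G_{t,\theta}=\tfrac12v_{t,\theta}(J_t)\big(\hat\eta_t(J_t)-y_t\big)\in[-1,1],\qquad W_{t+1,\theta}=W_{t,\theta}(1+r_{t,\theta}G_{t,\theta}).$$

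The weights stay positive and their sum never increases, so $W_{M+1,\theta}\le1$.

Fix $\theta$ and omit it from the subscripts of $r$, $G$, $v$, $c$ and $\tau$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, we obtain $\sum_tr_tG_t\le2L_\theta$. The conditional mean of $G_t$ given the past is

$$\langle v_t,\hat\eta_t-\eta_t\rangle\ge c_t(\hat\eta_t)-c_t(\eta_t)=:\Delta_t.$$

By the Azuma–Hoeffding inequality, $\sum_tr_t\Delta_t\le(2+\sqrt2)L_\theta$ except with probability $e^{-L_\theta}$.

Finally, $\Delta_t\le1$ and $0\le\tau w_t-r_t\le\frac12\tau^2w_t^2$. Therefore $\tau\sum_tw_t\Delta_t\le(\frac52+\sqrt2)L_\theta\le4L_\theta$. A union bound over $\theta$ completes the proof. □

### A.3 Proof of Theorem 1

**Rounds.** Order the labeled points of each source at random. Keeping only the first $\lceil m_i/2\rceil$ of them increases $\|\beta\|_*$ by a factor of at most $\sqrt2$, so we may assume $m_i\le(n+1)/2$.

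Reveal the labeled points one per round. If round $t$ belongs to source $i$, let $R_t$ index the points of $S_i^u$ not revealed in earlier rounds, let $\eta_t$ be the restriction of $f_i$ to them, and put $w_t=\beta_i/m_i$. Then $\sum_tw_t=\kappa$ and $\|w\|_2=\|\beta\|_*$.

Conditionally on the unlabeled samples, this is the protocol of Lemma 4. Unconditionally, each $R_t$ is an i.i.d. sample from $D_i$ of size at least $n/2$, and $S_i^u$ is one of these samples. We write $\hat\rho_T$ and $\hat s_T$ for distance and spread on $S_T^u$, and $\hat s_t$ for spread on $R_t$.

**The unlabeled samples.** Fix $a_i^*\in\bar{\mathcal H}$ and $h^*\in\mathcal H$ that attain the infima defining $\lambda_{Ti}$ and $\nu$ to within $1/n$. Let $\epsilon=C\ln^2(en)\sqrt{L/n}$. By Lemmas 1 and 3, Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the following empirical means are within $\epsilon$ of their expectations:

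- on $S_T^u$ and every $R_t$, those of all $\Psi_{\mathbf a,r}$ and all products $hh'$;
- on $S_T^u$, those of $|h^*-f_T|$ and all $|a_i^*-f_T|$;
- on every $R_t$ of source $i$, those of $|a_i^*-f_i|$ and all $hf_i$.

We work on this event. It implies $|\widehat\Gamma-\Gamma|\le2\kappa\epsilon$ for all weight vectors.

**Candidates for the target.** For an affine functional $u$ of the values of an ensemble on $S_T^u$, define

$$c_t(u,\eta)=\min_{a\in\bar{\mathcal H}}\big(u(a)+\rho_t(a,\eta)\big).$$

The minimum is attained because $\bar{\mathcal H}$ restricts to a polytope on the samples. The function $c_t(u,\cdot)$ is convex, as a partial minimum of a jointly convex function, and it is 1-Lipschitz. For $f\in\{-1,1\}^n$ let $u_f(a)=\hat\rho_T(a,f)$. Substituting $a_i^*$ gives

$$c_t(u_{f_T},\eta_t)\le\lambda_{Ti}+3\epsilon.\tag{9}$$

For $N=1,\dots,n$, let $\Theta_N$ consist of the functionals

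$$a\mapsto\hat\rho_T(a,h)+\frac{p}{Nd}\sum_{l=1}^{Nd}h(x_l)a(x_l),$$

with $h\in\mathcal H$, $p\in\{0,\frac1n,\dots,1\}$ and $x_l\in S_T^u$. By Sauer's lemma, $|\Theta_N|\le(n+1)^{d+1}n^{Nd}$.

Let $E$ be the set of sample points at which $h^*\ne f_T$. Then $|E|/n\le\nu+2\epsilon$ and

$$u_{f_T}(a)=\hat\rho_T(a,h^*)+\frac1n\sum_{x\in E}h^*(x)a(x).$$

Apply Lemma 1(a) to $Nd$ uniform draws from $E$, or take $p=0$ if $E$ is empty. This shows that some $u\in\Theta_N$ satisfies

$$\sup_{a\in\bar{\mathcal H}}|u(a)-u_{f_T}(a)|\le C(\nu+\epsilon)/\sqrt N.\tag{10}$$

**Imputation.** Apply Lemma 4 to the functions $c_t(u,\cdot)$ for $u\in\Theta_1,\dots,\Theta_n$. Include also the functions $\rho_t(h,\cdot)$, indexed by the set $\Theta_0$ of the at most $(kn+1)^d$ restrictions of $\mathcal H$ to the source samples. For $\theta\in\Theta_N$ take

$$L_\theta=\ln\big(2(n+1)|\Theta_N|/\delta\big)\le C\max\{N,1\}L.$$

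Put $b=\|\beta\|_*\sqrt L$; the case $\beta=0$ needs no imputation. By (9) and (10), except with a further probability $\delta/2$, every $N\in\{1,\dots,n\}$ satisfies

$$\sum_tw_tc_t(u_{f_T},\hat\eta_t)\le\sum_i\beta_i\lambda_{Ti}+C\big(\kappa\epsilon+\kappa\nu/\sqrt N+\sqrt Nb\big).$$

In the analysis we choose $N=\min\{n,\max\{1,\lceil\kappa\nu/b\rceil\}\}$ and obtain

$$\sum_tw_tc_t(u_{f_T},\hat\eta_t)\le\sum_i\beta_i\lambda_{Ti}+C\big(\kappa\epsilon+b+\sqrt{\kappa\nu b}\big).\tag{11}$$

**Prediction.** The learner outputs a minimiser $g\in[-1,1]^n$ of

$$U(g)=\max_{f\in\{-1,1\}^n}\Big(\hat\rho_T(g,f)-\sum_tw_tc_t(u_f,\hat\eta_t)\Big).$$

Its error $\hat\rho_T(g,f_T)$ is at most $\min U$ plus the left side of (11). It remains to bound $\min U$.

The expression being maximised is affine in $g$. By the minimax theorem there is a random $\mathbf f\in\{-1,1\}^n$ with

$$\min U=\min_g\mathbf E\Big[\hat\rho_T(g,\mathbf f)-\sum_tw_t\big(\hat\rho_T(\mathbf a_t,\mathbf f)+\rho_t(\mathbf a_t,\hat\eta_t)\big)\Big],$$

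where $\mathbf a_t$ attains $c_t(u_{\mathbf f},\hat\eta_t)$. The vector $\hat\eta_t$ does not depend on $\mathbf f$, so $\mathbf E\rho_t(\mathbf a_t,\hat\eta_t)\ge\hat s_t(\mathbf a_t)$. Together with (8), this gives

$$\min U\le\hat s_T\Big(\sum_tw_t\mathbf a_t\Big)-\sum_tw_t\hat s_t(\mathbf a_t)-\frac{\kappa-1}2.$$

Replacing empirical spreads by true ones costs at most $2\kappa\epsilon$. Let $\mathbf b_i$ be the average of the $\mathbf a_t$ over the rounds of source $i$. Then $\sum_tw_t\mathbf a_t=\sum_i\beta_i\mathbf b_i$, and by convexity $s_i(\mathbf b_i)$ is at most the average of the $s_i(\mathbf a_t)$. Hence $\min U\le\Gamma(\beta)+2\kappa\epsilon$, which proves (4).

Finally, let $\kappa=1$ and $h\in\mathcal H$. The triangle inequality gives

$$U(h)\le\sum_tw_t\Big(\rho_t(h,\hat\eta_t)+\max_{a\in\bar{\mathcal H}}\big(\hat\rho_T(h,a)-\rho_t(h,a)\big)\Big).$$

The inner expression is affine in $a$, so in a round of source $i$ its maximum is at most $d_{h,\mathcal H}(D_T,D_i)+2\epsilon$. The guarantee of Lemma 4 for $\Theta_0$ gives $\sum_tw_t\rho_t(h,\hat\eta_t)\le\sum_i\beta_i\mathrm{er}_i(h)+\epsilon+Cb$. This proves the last claim. □

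### A.4 Proofs of Proposition 1 and Theorem 2

Fix random ensembles $\mathbf a_1,\dots,\mathbf a_k$ and let $\mu_i$ be the pointwise median of $\mathbf a_i$.

*Proof of Proposition 1.* Put $v_i=\beta_io_i/\max\{1,\sum_j\beta_jo_j\}$ and $g=\sum_iv_i\mu_i$. Then $|g|\le1$ and $0\le v_i\le\beta_i$, so pointwise

$$\Big|\sum_i\beta_i\mathbf a_i-g\Big|\le\sum_iv_i|\mathbf a_i-\mu_i|+\kappa-\sum_iv_i.$$

Take expectations and integrate against $D_T$. Since $v_iD_T\le\beta_iD_i$ as measures and $1-\sum_iv_i=(1-\sum_i\beta_io_i)_+$, the claim follows. □

*Proof of Theorem 2.* (a) Take $f_i=\mu_i$ and let $g$ be the learner's mean output, which does not depend on $f_T$. Let $\mathbf f_T=\mathrm{sign}(\sum_i\beta_i\mathbf a_i-g)$. We have $\lambda_{Ti}\le\rho_T(\mathbf a_i,\mathbf f_T)+\rho_i(\mathbf a_i,\mu_i)$. By the equality case of (8),

$$\mathbf E\Big[\rho_T(g,\mathbf f_T)-\sum_i\beta_i\lambda_{Ti}\Big]\ge s_T\Big(\sum_i\beta_i\mathbf a_i\Big)-\frac{\kappa-1}2-\sum_i\beta_is_i(\mathbf a_i).\tag{12}$$

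The overhead is at least this average. Now take the supremum over the random ensembles.

(b) Given the values $a_1,\dots,a_k$, draw, all independently, hypotheses $h_i$ with mean $a_i$ and uniform variables $\xi_i\in[0,1]$. Obtain a deterministic $f_i$ from $h_i$ as follows.

- Where $a_i>\mu_i$, change $+1$ to $-1$ if $\xi_i\le(a_i-\mu_i)/(1+a_i)$.
- Where $a_i<\mu_i$, change $-1$ to $+1$ if $\xi_i\le(\mu_i-a_i)/(1-a_i)$.

At every point, $f_i$ has mean $\mu_i$ and differs from $h_i$ with probability $|a_i-\mu_i|/2$. With one label per source, the law of the data therefore does not depend on $a_1,\dots,a_k$.

Let $g$ be the mean output under this law and define $\mathbf f_T$ as in (a). Given $a_1,\dots,a_k$, the expected target error is $\rho_T(g,\mathbf f_T)$. Using $h_i$ in (2), the expectation of $\lambda_{Ti}$ is at most $\rho_T(a_i,\mathbf f_T)+\rho_i(a_i,\mu_i)$. So (12) holds again.

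(c) Let all marginals be uniform on $\{-1,1\}^N$ with $N=2^d$, and let $\mathcal H$ consist of the coordinate functions $h_j$. Proposition 1 gives $\Gamma(\beta)=0$. For a uniform index $j$, take $f_T=h_j$ and $f_i=\gamma h_j$ with $\gamma=\sqrt{d/(3M)}$. Then $\lambda_{Ti}\le(1-\gamma)/2$.

Let $\mathbf E_0$ refer to uniformly random labels. The likelihood ratio $Z_j$ of the data satisfies $\mathbf E_0Z_j^2=(1+\gamma^2)^M\le e^{d/3}$. The $h_j$ are orthonormal in $L_2(D_T)$, so the Cauchy–Schwarz and Bessel inequalities bound the mean correlation of the output with the target by

$$\frac1N\sum_j\mathbf E_0\big[Z_j\langle g,h_j\rangle\big]\le\sqrt{e^{d/3}/N}\le e^{-d/6}.$$

The mean error is therefore at least $(1-e^{-d/6})/2$. □

### A.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $u_i^*\in[0,1]$ be the density of the measure $o_iD_T$ with respect to $D_i$, and let $Q_i^*$ be the corresponding $Q_i$. Fix $h_i\in\mathcal H$ with $\mathrm{er}_T(h_i)+\mathrm{er}_i(h_i)\le\lambda_{Ti}+\varepsilon$.

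By Lemma 1(b) and a union bound, the following holds with probability at least $1-\delta/2$. For all $E=\{h\ne h'\}$ and all $i$, in each of the pairs

$$\big(\widehat D_T(E),\,D_T(E)\big),\qquad\Big(Q_i^*(E),\,\int_Eo_i\,dD_T\Big),$$

either member is at most twice the other plus $\varepsilon$. Moreover, the error of $h_i$ on $S_i^u$ is at most $2\,\mathrm{er}_i(h_i)+\varepsilon$.

On this event, $Q_i^*(E)\le2D_T(E)+\varepsilon\le4\widehat D_T(E)+3\varepsilon$. If $\beta$ covers the target, then $\kappa\ge1$ and

$$\widehat D_T(E)\le2\sum_i\beta_i\int_Eo_i\,dD_T+\varepsilon\le4\sum_i\beta_iQ_i^*(E)+3\kappa\varepsilon.$$

So $(\beta,u^*)$ is admissible.

Now consider the chosen pair. Put $\Lambda=\sum_i\beta_i\lambda_{Ti}+\kappa\varepsilon$ and $e(h)=\sum_i\beta_iQ_i(h\ne f_i)$. Let $h^*$ have the smallest target error among the $h_i$. Then $\mathrm{er}_T(h^*)\le\Lambda$ and $D_T(h^*\ne h_i)\le2(\lambda_{Ti}+\varepsilon)$. The first constraint of (5) gives

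$$e(h^*)\le\sum_i\beta_i\big(Q_i(h_i\ne f_i)+4\widehat D_T(h^*\ne h_i)+3\varepsilon\big)\le C\Lambda.$$

Given the unlabeled samples, the objective of (6) has mean $e(h)$, and its summands lie in $[0,\omega]$ with $\omega=\max_i\beta_i/m_i$. The multiplicative Chernoff bounds remain valid for sampling without replacement [10]. A union bound over at most $(kn+1)^d$ restrictions of $\mathcal H$ therefore gives $e(\hat h)\le4e(h^*)+C\omega L$, except with probability $\delta/2$.

Hence $\sum_i\beta_iQ_i(\hat h\ne h^*)\le e(\hat h)+e(h^*)\le C(\Lambda+\omega L)$. The second constraint of (5) yields $D_T(\hat h\ne h^*)\le C(\Lambda+\omega L)$. Adding $\mathrm{er}_T(h^*)$ completes the proof. □

*Proof of Theorem 4.* We give one construction for each term of (7) and use the one for the largest term.

In all three, $\mathcal X=\{x_0\}\cup Z$, and all hypotheses and labels equal $+1$ at $x_0$. The target spreads mass $p$ uniformly over $Z$, and each source spreads mass $p/\kappa$ uniformly over $Z$. In the third construction each source places a further $p/\kappa$ on $Z$. All remaining mass is on $x_0$. Since $\kappa\ge2$, the weights $\kappa/k$ cover the target.

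*The term $\kappa\lambda$.* Let $Z$ be one point on which $\mathcal H$ takes both values, and let $p=\min\{1,\kappa\lambda\}$. The sources label it $+1$ and the target labels it at random. Then $\lambda_{Ti}\le p/\kappa\le\lambda$, and the mean error is at least $p/2$.

*The term $\kappa d/(km)$.* Let $Z$ consist of $d$ shattered points, let all tasks share one uniformly random labeling, and let $p=\min\{1,\kappa d/(2km)\}$. Then $\lambda_{Ti}=0$. Each point of $Z$ is seen with a label with probability at most $1/2$, so the mean error is at least $p/4$.

*The term $\kappa d/n$.* Let $r=\lfloor(d-1)/2\rfloor$ and $Z=\mathbb F_q^2$ for a large prime $q$. For a sign $\sigma$ and the graph $G$ of a polynomial of degree less than $r$, let $h_{\sigma,G}$ equal $-\sigma$ on $G$ and $\sigma$ on $Z\setminus G$. Distinct graphs share fewer than $r$ points, so the graphs have VC-dimension at most $r$. The class of all $h_{\sigma,G}$ then has VC-dimension at most $2r+1\le d$.

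Draw $\sigma$ and $G_1,\dots,G_k$ independently and uniformly. Source $i$ spreads its additional mass uniformly over $G_i$ and is labeled by $h_{\sigma,G_i}$. The target has label $\sigma$ on $Z$. Then $\lambda_{Ti}\le1/q\le\lambda$ for large $q$.

Take $p=\min\{1,\kappa r/(e^2n)\}$. The probability that some source draws more than $r$ points from its additional component is at most

$$k\Big(\frac{enp}{\kappa(r+1)}\Big)^{r+1}\le ke^{-d/2}\le\frac18.$$

With probability tending to one as $q\to\infty$, the points that a source draws from $Z$ have distinct first coordinates, and those from its uniform component avoid $G_i$. The values of a random polynomial of degree less than $r$ at up to $r$ distinct arguments are independent and uniform.

So for large $q$ and either $\sigma$, the data are within total variation $1/4$ of the law in which all source points in $Z$ are uniform and carry independent uniform labels. This holds even if all $n$ points of each source are labeled. That law does not depend on $\sigma$, so the mean target error is at least $p(\frac12-\frac14)=p/4$. □
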